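# Collateral compositionality without priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program that leaks its own secret can also leak a correlated secret that it never mentions. Bordenabe, McIver, Morgan and Rabehaja showed that their Hidden-Markov semantics accounts for this effect: one program refines another exactly when it does so after every extension of the state by such "collateral" variables.

We give a short, elementary proof in their setting of finite program state and discrete distributions. Multiplying the prior into the gain function turns both refinements into the same family of inequalities, in which neither a prior nor a collateral variable appears. Both directions follow together, and the same calculation shows that extension is well defined. No refinement witnesses, monad laws or duality theorems are used.

**Keywords.** Quantitative information flow, secure refinement, collateral leakage, gain functions.

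## 1 Introduction

Disclosure does not stop at the boundary of a database: an answer about one record is evidence about everything correlated with it. This is the difficulty raised by Dalenius [7] and revisited by Dwork [8]. For programs it threatens local reasoning, since replacing one fragment by an apparently safer one might expose a variable declared elsewhere.

Bordenabe et al. [4] meet the threat with a semantics that records the adversary's knowledge of the initial and final states jointly. Their principal result [4, Thm. 10] says that, for the denotations $h_{1,2}$ of two Hidden Markov Models (HMM's) on a finite state space,

$$h_1\sqsubseteq h_2\quad\text{iff}\quad h_1^{\times\mathcal Z}\sqsubseteq h_2^{\times\mathcal Z}\ \text{ for every collateral type }\mathcal Z .$$

Their password example already suggests a simple reason for it.

### 1.1 Guessing another secret: a new attack, or only new stakes?

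A password $x$ is one of three letters. User *Lax* replaces it by a uniformly chosen letter $x'$, while user *Strict* chooses uniformly among the letters $x'\ne x$. The adversary then sees a uniformly chosen letter $y\neq x'$. Write $H_{x,y,x'}$ for the probability of $(y,x')$ given $x$.

Suppose the adversary really wants a second password $z$, distributed jointly with $x$ according to $\Pi$. She picks her best guess $w$ for each $y$, and so succeeds with probability

$$\sum_y\max_w\sum_{x,x'}H_{x,y,x'}\,\Pi_{w,x}\;.$$

If the two passwords start equal and uniform, this is $1/3$ for Lax and $1/2$ for Strict.

In that formula $\Pi$ serves only as a table of stakes: choice $w$ pays $\Pi_{w,x}$ when the initial state is $x$. We shall see that every attack, collateral or not, is such a table, and that local attacks already produce all the tables.

### 1.2 Our contributions

1. We prove [4, Thm. 10] directly from the definitions, by showing that its two sides are the same prior-free condition (§3.1).
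2. The proof shows that any one collateral type, with any one correlation whose marginal on the program state has full support, already decides refinement (§3.1).
3. Monotonicity of sequential composition, proved separately in [4], follows by regrouping one sum (§3.2).

Definitions are in §2, and §4 credits the ingredients and compares proofs. Notation is collected in App. A, and complete proofs are in App. B.

## 2 Abstract information flow: hypers, vulnerability, extension

All sets are non-empty. The program's state space $\mathcal X$ is finite; observation sets $\mathcal Y$ and collateral types $\mathcal Z$ are finite or countable. We write $\mathbb D\mathcal S$ for the discrete distributions on $\mathcal S$, and a dot for function application.

### 2.1 Hyper-distributions and gain functions

A joint distribution $J$ on $\mathcal S\times\mathcal Y$ determines a *hyper* $[J]\in\mathbb D^2\mathcal S$. Each non-zero column $J_{-,y}$ is normalised to give an *inner* distribution on $\mathcal S$, and that inner receives the column's total weight as its probability. Equal inners are merged.

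A *gain function* on $\mathcal S$ is a bounded function $g\colon\mathcal W\to\mathcal S\to\mathbb R$, for some set $\mathcal W$ of choices. The *vulnerability* of $\delta\in\mathbb D\mathcal S$ is $V_g(\delta)=\sup_w\sum_s\delta_s\;g.w.s$, and that of a hyper is the expected vulnerability of its inners. Each column's weight cancels its normalising factor, so

$$V_g[J]\;=\;\sum_y\,\sup_w\,\sum_s J_{s,y}\;g.w.s\;.\tag{1}$$

For hypers, $\Delta_1\sqsubseteq\Delta_2$ means that $V_g(\Delta_1)\ge V_g(\Delta_2)$ for all $g$. Functions from priors to hypers are ordered pointwise. This is *secure refinement* as defined in [4, §5.2].

Boundedness is there to make all our sums absolutely convergent, and on finite $\mathcal S$ it does not affect the order. Indeed, by enumerating a countable dense subset of the vectors $g.w$, any $V_g$ is an increasing limit of vulnerabilities with finite $\mathcal W$, and monotone convergence applies.

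### 2.2 Abstract HMM's and their collateral extensions

An *HMM* is a stochastic matrix $H$ whose entry $H_{x,y,x'}$ is the probability of emitting $y$ and finishing in $x'$ when started in $x$. It denotes the *abstract HMM* $h=[\![H]\!]$, of type $\mathbb D\mathcal X\to\mathbb D^2(\mathcal X\times\mathcal X)$, given by

$$h.\pi=[J]\qquad\text{where}\qquad J_{(x,x'),y}=\pi_x H_{x,y,x'}\;.$$

The following is [4, Def. 9], with the lifting of [4, Fig. 3] written out.

**Definition 1.** Let $h$ be an abstract HMM, and let $\Pi\in\mathbb D(\mathcal Z\times\mathcal X)$ have $\mathcal X$-marginal $\pi$. Put $\mathcal A=\mathcal Z\times\mathcal X\times\mathcal Z$, and let $\Pi^*\in\mathbb D(\mathcal A\times\mathcal X)$ be the image of $\Pi$ under the duplication $(z,x)\mapsto((z,x,z),x)$. Choose a column-stochastic matrix $K$ with

$$K_{a,u}\,\pi_u=\Pi^*_{a,u}\qquad\text{for all }a\in\mathcal A,\ u\in\mathcal X .$$

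Then $h^{\times\mathcal Z}.\Pi$ is the hyper $\mathbb D(K\cdot).(h.\pi)$, obtained from $h.\pi$ by replacing each inner $\delta$ with the matrix product $K\cdot\delta$.

The new inners are distributions on tuples $(z,x,z',x')$, that is, on the initial and final values of both variables. We do not assume that the choice of $K$ is immaterial: the proof will show it.

## 3 Collateral refinement of HMM's, by scores

### 3.1 The score of an HMM

The formula of §1.1 makes sense for any table of stakes.

**Definition 2.** The *score* of an HMM $H$ on a gain function $f$ over $\mathcal X\times\mathcal X$ is

$$S_H(f)\;=\;\sum_y\,\sup_w\,\sum_{x,x'}H_{x,y,x'}\;f.w.(x,x')\;.$$

**Theorem 3** *[proof in App. B]*. Let $H_{1,2}$ be HMM's on the finite state space $\mathcal X$, possibly with different observation sets, and let $h_i=[\![H_i]\!]$. For each collateral type $\mathcal Z$ the extensions $h_i^{\times\mathcal Z}$ are well defined, and the following are equivalent:

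- (a) $h_1\sqsubseteq h_2$;
- (b) $S_{H_1}(f)\ge S_{H_2}(f)$ for all gain functions $f$ on $\mathcal X\times\mathcal X$;
- (c) $h_1^{\times\mathcal Z}\sqsubseteq h_2^{\times\mathcal Z}$.

In (a) and (c) it suffices to check any one prior that gives positive probability to every $x\in\mathcal X$.

Since $\mathcal Z$ is arbitrary, the equivalence of (a) and (c) gives [4, Thm. 10].

### 3.2 Sequential composition, and functions that are not denotations

Neither of the next two statements is needed for Thm. 3. The first recovers [4, Thm. 14]. Sequential composition of HMM's is defined by $(H;G)_{x,(y,v),x'}=\sum_u H_{x,y,u}G_{u,v,x'}$.

**Corollary 4** *[proof in App. B]*. For HMM's on $\mathcal X$, if $[\![H_1]\!]\sqsubseteq[\![H_2]\!]$ and $[\![G_1]\!]\sqsubseteq[\![G_2]\!]$ then $[\![H_1;G_1]\!]\sqsubseteq[\![H_2;G_2]\!]$.

The second concerns scope. In [4] extension is defined, and the theorem proved, for abstract HMM's; but the statement of Thm. 10 mentions only the type of $h_{1,2}$. For an arbitrary function of that type Def. 1 can be ambiguous, because an inner might give weight to an initial state $u$ with $\pi_u=0$, where $K$ is unconstrained. The theorem holds under this wider reading too, provided both sides use the same $K$.

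**Proposition 5** *[proof in App. B]*. Let $h_{1,2}$ be any functions from $\mathbb D\mathcal X$ to Borel probability measures on $\mathbb D(\mathcal X\times\mathcal X)$. Then $h_1\sqsubseteq h_2$ iff
$$\mathbb D(K\cdot).(h_1.\pi)\;\sqsubseteq\;\mathbb D(K\cdot).(h_2.\pi)$$
for all $\mathcal Z,\Pi,\pi,K$ as in Def. 1. In particular, [4, Thm. 10] holds for all such functions whose extensions are unambiguous.

## 4 Related work; conclusions

The proof of Bordenabe et al. [4, App. F] first shows that an auxiliary lifting is well defined. It then exchanges the gain-function order for a structural one, witnessed by a distribution of hypers. It transports the witness through commuting diagrams, verified by integration in the Giry monad, and argues the converse separately. The exchange of orders rests on a duality theorem of Blackwell's kind [3, 11]. Our proof replaces all of this, including the duality, by two evaluations of (1).

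Our ingredients are familiar for channels. Gain functions and formula (1) come from Alvim et al. [2], and comparing experiments by their payoffs without fixing a prior goes back to Blackwell [3]. Cancelling a prior against a gain function is used in [1], and the sufficiency of the uniform prior for channel refinement is recorded in [9], for example. Closest in spirit is Bordenabe and Smith's equivalence between correlations and gain functions for channels [6], of which the observation in §1.1 is an instance. We apply these ideas to gains on the initial and final states together.

Another elementary route transposes a conditional matrix onto the gain function. Bordenabe et al. do that for channels in proving [4, Thm. 5], and we borrow the device for Prop. 5. It too is short. But the transposed gain function depends on $K$, so that route still needs a proof that extensions of HMM's are well defined, and a separate converse. With scores, $K$ cancels at the first step and one calculation serves all three purposes.

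Local reasoning about correlated, updatable secrets was developed further in [5, 10] and given a categorical account in [12]. We could not consult the full texts of those papers. Our detailed comparison is therefore with the two arguments just described, and we claim no priority for the individual identities used here.

**Prospects.** The argument works because each unnormalised posterior is linear in the entries of $H$ belonging to one observation. Conditionals and loops are natural constructs on which to try the same calculation.

## A Summary of notation

| Notation | Meaning | Where |
|---|---|---|
| $[J]$ | Hyper of a joint distribution | §2.1 |
| $V_g$ | Vulnerability for gain function $g$ | §2.1 |
| $\sqsubseteq$ | Secure refinement | §2.1 |
| $[\![H]\!]$ | Abstract HMM denoted by $H$ | §2.2 |
| $\mathbb D(K\cdot)$ | Push-forward along $\delta\mapsto K\cdot\delta$ | Def. 1 |
| $h^{\times\mathcal Z}$ | Collateral extension | Def. 1 |
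| $S_H(f)$ | Score | Def. 2 |

## B Proofs for §3

### Proof for Thm. 3 [from §3.1]

Let $h=[\![H]\!]$. For any prior $\pi$ and gain function $g$ on $\mathcal X^2$, formula (1) says

$$V_g(h.\pi)=S_H(f)\qquad\text{where}\quad f.w.(x,x')=\pi_x\;g.w.(x,x')\;.\tag{2}$$

Now take $\Pi,\pi,K$ as in Def. 1. Multiplication by $K$ is linear and preserves total weight, so it can be applied to the columns before they are normalised. Thus $h^{\times\mathcal Z}.\Pi$ is the hyper of the joint distribution whose entry at $((a,x'),y)$, for $a=(z,x,z')$, is

$$\sum_u K_{a,u}\,\pi_u\,H_{u,y,x'}\;=\;\sum_u\Pi^*_{a,u}\,H_{u,y,x'}\;=\;\begin{cases}\Pi_{z,x}\,H_{x,y,x'}&\text{if }z'=z,\\[2pt] 0&\text{otherwise.}\end{cases}$$

This does not mention $K$, so the extension is well defined. For any gain function $g$ on $(\mathcal Z\times\mathcal X)^2$, formula (1) now says

$$V_g(h^{\times\mathcal Z}.\Pi)=S_H(f)\qquad\text{where}\quad f.w.(x,x')=\sum_z\Pi_{z,x}\;g.w.(z,x,z,x')\;.\tag{3}$$

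In neither (2) nor (3) does $f$ depend on $H$. Moreover every $f$ arises in both, even when the prior is fixed, provided $\pi$ has full support: let $g$ take the value $f.w.(x,x')/\pi_x$, ignoring any $\mathcal Z$-coordinates. Such priors exist for every $\mathcal Z$. Hence (a), (b) and (c) are the same family of inequalities, and one such prior already yields the whole family. ∎

### Proof for Cor. 4 [from §3.2]

Given $f$, define the gain functions

$$f_v.w.(x,u)=\sum_{x'}G_{u,v,x'}\;f.w.(x,x')\;,\qquad f^y.w.(u,x')=\sum_x H_{x,y,u}\;f.w.(x,x')\;.$$

Grouping the same sum in two ways gives

$$S_{H;G}(f)\;=\;\sum_{y,v}\sup_w\sum_{x,u,x'}H_{x,y,u}\,G_{u,v,x'}\;f.w.(x,x')\;=\;\sum_v S_H(f_v)\;=\;\sum_y S_G(f^y)\;.$$

Here $f_v$ does not depend on $H$, nor $f^y$ on $G$. By Thm. 3 the hypotheses therefore give $S_{H_1;G_1}(f)\ge S_{H_2;G_1}(f)\ge S_{H_2;G_2}(f)$ for all $f$, which is the required refinement. ∎

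### Proof for Prop. 5 [from §3.2]

Given $K$ and $g$, put $g^K.w.(u,x')=\sum_aK_{a,u}\;g.w.(a,x')$. Exchanging sums gives $V_g(K\cdot\delta)=V_{g^K}(\delta)$ for every inner $\delta$. This is a bounded continuous function of $\delta$, because $g$ is bounded. Taking expectations,

$$V_g\big(\mathbb D(K\cdot).(h_i.\pi)\big)\;=\;V_{g^K}(h_i.\pi)\qquad\text{for }i=1,2,$$

which proves "only if". For "if", take $\mathcal Z$ to be a singleton. Then $\mathcal A$ is a copy of $\mathcal X$, and for every prior the identity matrix is an admissible $K$. ∎
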